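# The Integrated Cumulative Error (ICE) distance and its pool: An impossibility theorem for distribution-free metrics and the exact worst-case price of pooling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ICE distance of Vandekerkhove, Padbidri and McDowell integrates the gap between two cumulative distribution functions (cdfs) against a pool made of the true cdf and all the competing models. We ask whether the pool can be avoided, and what it costs. We study the metrics between a.e. positive densities on the real line that are distribution-free, i.e. depend only on the P–P plot. If such a metric is continuous in total variation, it dominates a weighted Kolmogorov–Smirnov (KS) distance, and we identify the best constant. Such a metric can be estimated uniformly consistently if and only if it is uniformly equivalent to the KS distance. If it can be estimated uniformly at the rate $\sqrt n$, it cannot make local defects negligible against a global shift of the same size, although this is possible at every slower rate. We then find, at the population level and over arbitrary continuous cdfs, the exact worst-case value of the error $\int|F-F_0|\,dF_0$ of the model selected by ICE. With two models it is at most $(11+4\sqrt7)/9$ times the best available error, and this constant is sharp. With a fixed number $J\ge3$ of models it is of the order of the square root of the best error.

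**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62G30, 60E15.

**Keywords and phrases:** Distribution-free metric, Kolmogorov–Smirnov distance, minimax rate, model selection, oracle inequality, P–P plot.

## 1. Introduction

A common way of choosing among fitted models is to rank them by their distance to the data. The Kolmogorov–Smirnov (KS) distance is attractive for this purpose. It is a metric, it is invariant under increasing changes of the measurement scale, and it is estimable at the rate $\sqrt n$; see Markatou et al. [1]. Being a supremum, however, it can be decided by a defect confined to a very short interval. Vandekerkhove, Padbidri and McDowell [2] introduced the ICE distance to keep the advantages of KS while averaging such defects out. Their triangle inequality holds because all cdf differences are integrated against one measure, which pools the true distribution and every competing model. The distance between two distributions therefore changes when a third one joins the competition. That pooling can reverse a ranking is known for rank tests; see Haunsperger [3].

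The purpose of this paper is to decide whether some distance between two distributions, of any form, has the same properties with no pool, and to measure how far the pool can mislead the selection. To our knowledge neither question has been studied.

The closest results concern groups of transformations. Gartside and Glyn [4] showed that the uniform topology is the smallest Hausdorff group topology on the homeomorphisms of an interval. Michor and Mumford [5], Bauer et al. [6] and Jerrard and Maor [7] determined which right-invariant Sobolev metrics on diffeomorphism groups have vanishing geodesic distance. In dimension one, these are the ones that fail to control the supremum norm. We borrow from this literature the displacement energy of Eliashberg and Polterovich [8], and the remark, used in [6], that on a line one displaces an interval by moving a single point. The general criterion of [6] is stated for geodesic distances with Lipschitz left translations, and it concludes that displacement energies are positive. Our metrics need not be geodesic, need not have Lipschitz translations, and are not assumed to define a group topology. We obtain a linear lower bound with the best constant.

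On the statistical side, links between estimability and continuity of a functional go back to Le Cam and Schwartz [9], Donoho [10] and Donoho and Liu [11], and we use the classical two-point and mixture arguments. Uniform estimability does not imply KS-continuity in general, as the probability of a fixed Borel set shows. We prove that it does for distribution-free metrics.

Section 2 formulates the two problems, and Section 3 states their solutions. Section 4 works out an example. The proofs are gathered in Appendix A, and Appendix B examines the role of the assumptions.

## 2. Problem and methodology

Let $F_0$ be the true cdf and let $F_1,\ldots,F_J$ be the competing cdfs, all continuous. In [2] the competitors are the limits of quasi-maximum likelihood fits of mixture models. The ICE distance and the selected label are

$$
ICE(F_i,F_j):=\frac1{2(J+1)}\sum_{k=0}^J\int|F_i-F_j|\,dF_k,\qquad j_*\in\arg\min_{1\le j\le J}ICE(F_j,F_0). \tag{1}
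$$

For continuous cdfs we have $\int|F-G|\,d(F-G)=0$. When the pool contains only $F$ and $G$, the ICE distance is thus one half of

$$
d(F,G):=\int|F-G|\,dF=\int|F-G|\,dG. \tag{2}
$$

This is the area between the P–P plot and the diagonal, used as a test statistic by Schmid and Trede [12]. It does not satisfy the triangle inequality (see Section 4).

Let $\mathcal F$ be the set of cdfs on $\mathbb R$ with an a.e. positive density. It contains all mixtures of Normal and Gumbel distributions. We write

$$
KS(F,G):=\|F-G\|_\infty,\qquad TV(F,G):=\frac12\int|f-g|,\qquad H^2(F,G):=\int(\sqrt f-\sqrt g)^2,
$$

and recall that $KS\le TV\le H$. Throughout, $\rho$ is a finite-valued metric on $\mathcal F$.

**Assumption (DF).** The value $\rho(F,G)$ depends only on the P–P plot $G\circ F^{-1}$.

This expresses invariance under increasing changes of the measurement scale, a property shared by $KS$, $TV$, $H$, $d$ and (1).

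Fix $F\in\mathcal F$, and let $T$ range over the estimators, possibly randomized, based on an iid sample of size $n$ from an unknown $G$. The minimax error is

$$
r_n:=\inf\Big\{r>0:\ \exists\,T\ \ \forall G\in\mathcal F,\ \ P_G\big(|T-\rho(F,G)|\le r\big)\ge0.9\Big\}. \tag{3}
$$

It is nonincreasing in $n$, and under (DF) it does not depend on $F$.

The costs of a local defect and of a global shift of size $\varepsilon\in(0,1]$ are

$$
\begin{aligned}
\Lambda(\varepsilon)&:=\sup\{\rho(F,G):\ G=F\text{ outside an interval of }F\text{-probability at most }\varepsilon\},\\
\Gamma(\varepsilon)&:=\rho\big(\mathcal N(0,1),\mathcal N(\varepsilon,1)\big).
\end{aligned}
$$

We call $\rho$ *tolerant* if $\Lambda(\varepsilon)/\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$. This is our formalization of the insensitivity to local defects sought in [2].

**Pooling Problem.** *Is there a tolerant metric satisfying (DF) with $r_n=O(n^{-1/2})$? If the pool is kept instead, how large can $d(F_0,F_{j_*})$ be, given $\min_j d(F_0,F_j)$?*

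**Discussion.** The KS distance meets every requirement except tolerance. The quantity $d$ meets every requirement except the triangle inequality. Indeed, it has $\Lambda(\varepsilon)\le\varepsilon^2$ and $\Gamma(\varepsilon)=\Phi(\varepsilon/\sqrt2)-1/2$, where $\Phi$ is the standard Normal cdf, and by (2) it is 1-Lipschitz for $KS$ in each argument.

The rate in (3) is uniform in $G$, whereas Theorem 2 of [2] is stated for a fixed true distribution. This asks no more than ICE provides: for fixed competitors, (1) is Lipschitz in $F_0$ for $KS$, and so is uniformly estimable at the rate $\sqrt n$.

## 3. Assumptions and main results

We introduce the moduli

$$
\tau(\varepsilon):=\sup\{\rho(F,G):TV(F,G)\le\varepsilon\},\qquad \omega(\varepsilon):=\sup\{\rho(F,G):KS(F,G)\le\varepsilon\},
$$

which satisfy $\tau\le\omega$.

**Assumption (C).** $\tau(\varepsilon)\to0$ as $\varepsilon\to0$.

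**Assumption (E).** $r_n\to0$ as $n\to\infty$.

A *weighted KS distance* is a metric $KS_W(F,G):=\|W\circ F-W\circ G\|_\infty$, where $W$ is an increasing homeomorphism of $[0,1]$.

**Theorem 1.** *Suppose that $\rho$ satisfies (DF) and (C).*

*i) As $KS(F,G)\to1$, $\rho(F,G)$ converges to a limit $S\in(0,\infty)$, and $\sup\rho\le2S$.*

*ii) For every $c\in(0,S)$ there is a weighted KS distance such that*

$$
\rho(F,G)\ge c\,KS_W(F,G),\qquad F,G\in\mathcal F. \tag{4}
$$

*No such inequality holds with $c>S$.*

*iii) If $\rho\le TV$ and $S=1$, then $\rho\ge KS$. Thus $KS$ is the smallest distribution-free metric with these two properties.*

The next theorem describes all the uniformly estimable distribution-free metrics. Let $\Delta_k:=\{s\in\mathbb R^k:0<s_1<\cdots<s_k<1\}$.

**Theorem 2.** *Suppose that $\rho$ satisfies (DF).*

*i) The following statements are equivalent.*

- *(a) Assumption (E) holds.*
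- *(b) For all sequences in $\mathcal F$, $\rho(F_m,G_m)\to0$ if and only if $KS(F_m,G_m)\to0$.*
- *(c) There are metrics $\delta_k$ on $\Delta_k$, each uniformly continuous for the Euclidean distance, such that, uniformly in $(F,G)$,*

$$
\rho(F,G)=\lim_{k\to\infty}\ \sup_{x_1<\cdots<x_k}\delta_k\big((F(x_i))_{i\le k},(G(x_i))_{i\le k}\big).
$$

*ii) In that case (C) holds and, for all $n\ge1$,*

$$
\frac18\,\omega\Big(\frac1{5n^2}\Big)\le r_n\le\omega\Big(\frac2{\sqrt n}\Big).
$$

We can now answer the first question.

**Theorem 3.** *i) Under (DF) and (E), we have $\Lambda(\varepsilon)\ge S\varepsilon/2$ on $(0,1]$, and*

$$
\sqrt n\,r_n\times\frac{\Lambda(n^{-1/2})}{\Gamma(n^{-1/2})}\ge\frac S4,\qquad n\ge1. \tag{5}
$$

*ii) Suppose that (DF) holds and $L:=\liminf\sqrt n\,r_n<\infty$. Then $\rho\le\pi LH$ and $\Lambda/\Gamma\ge S/(\pi L)$ on $(0,1]$, so $\rho$ is not tolerant. Moreover, every subinterval of $(0,1)$ contains a set of levels $s$ of positive measure for which there is $c_s>0$ with*

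$$
\rho(F,G)\ge c_s\,|G(F^{-1}(s))-s|,\qquad F,G\in\mathcal F. \tag{6}
$$

*iii) Let $\kappa:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\kappa(0)=0$ and $\kappa(1)=1$. Then*

$$
\rho_\kappa(F,G):=\inf_{h\ge0}\Big\{\kappa(h)+\int\mathbb I_{|F-G|>h}\,dF\Big\}
$$

*is a metric satisfying (DF), with $S=1$ and $\kappa(n^{-1/2})/10\le r_n\le2\kappa(n^{-1/2})$. For this metric the left side of (5) is at most $10$. For every sequence $M_n\to\infty$, one can choose $\kappa$ so that $\rho_\kappa$ is tolerant and $r_n\le M_n/\sqrt n$ for all large $n$.*

The trade-off (5) between accuracy and tolerance is therefore sharp up to an absolute constant, and the rate $\sqrt n$ is the exact threshold for the impossibility. By (6), the obstruction is not confined to the tails. The form of $\rho_\kappa$ is modelled on the metric of Ky Fan [13].

For the second question, define

$$
b_J(a):=\min\Big\{1,\ \frac{2a+\sqrt{7a^2+6(J-2)a}}3\Big\},\qquad a\in[0,1].
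$$

**Theorem 4.** *Let $J\ge2$, let $F_0,\ldots,F_J$ be continuous cdfs, and let $j_*$ be any minimizer in (1). Define $a,b\ge0$ by*

$$
A:=\min_{1\le j\le J}d(F_0,F_j)=\frac{a^2}2,\qquad B:=d(F_0,F_{j_*})=\frac{b^2}2 .
$$

*i) We have $b\le b_J(a)$.*

*ii) Every pair with $0<a<b<b_J(a)$ occurs for some distinct continuous cdfs with a unique minimizer $j_*$. It is also a limit of pairs occurring for finite mixtures of Normal distributions.*

*In particular, for $J=2$ the best constant in $B\le KA$ is $K=(11+4\sqrt7)/9\approx2.398$. For fixed $J\ge3$, the supremum of $B$ given $A$ is equivalent to $(J-2)\sqrt{2A}/3$ as $A\to0$.*

Part i) applies whatever the fitting method. Part ii) treats the competitors as arbitrary, so a given list of parametric families may have a milder worst case. All four theorems are proved in Appendix A.

## 4. A benchmark example

Let $U_I$ be the uniform cdf on $I$, and let $0<a<b<1$. We take

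$$
F_0=U_{[0,1]},\qquad F_1=\max(aU_{[-3,-2]},F_0),\qquad F_2=\max(bU_{[-1,0]},F_0), \tag{7}
$$

and we let $F_3,\ldots,F_J$ be distinct continuous cdfs supported in $[-2,-1]$. Then $d(F_0,F_j)$ equals $a^2/2$ for $j=1$, $b^2/2$ for $j=2$, and $1/2$ for $j\ge3$.

Write $\Sigma_j:=2(J+1)\,ICE(F_j,F_0)$. The integrals against $dF_0$ and $dF_j$ contribute $2d(F_0,F_j)$ to $\Sigma_j$. Computing the others gives

$$
\Sigma_1=a^2+ab+(J-2)a,\qquad \Sigma_2=b^2+\frac{(b-a)^2}2,\qquad \Sigma_j\ge1+\frac{(1-a)^2}2\quad(j\ge3). \tag{8}
$$

TABLE 1. *Distances to $F_0$ for $a=0.1$ and $b=0.3$. Minima are in bold.*

| Criterion | Model 1 | Model 2 | Model 3 |
|---|---|---|---|
| $d$ | **0.005** | 0.045 | 0.5 |
| ICE, models 1 and 2 | **0.00667** | 0.01833 | – |
| ICE, models 1, 2 and 3 | 0.01750 | **0.01375** | 0.24375 |

**Comments on Table 1.** Model 3 is by far the worst, yet adding it makes ICE replace model 1 by a model with nine times its error. Also $d(F_1,F_2)=0.025$, so that $d(F_0,F_2)>d(F_0,F_1)+d(F_1,F_2)$.

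**Remark.** This loss is not inherent in metrics that depend on the list. For distinct continuous $F_0,\ldots,F_J$, consider the shortest-path metric of the complete graph with edge lengths $d(F_i,F_j)$. It is invariant, it is at most $d$, and it is Lipschitz for $KS$ in each cdf. Every path from $F_0$ with two or more edges is longer than $A$. Hence the nearest neighbours of $F_0$ for this metric are exactly the minimizers of $d(F_0,\cdot)$.

## 5. Summary and conclusions

For positive densities on the line, no distance between two distributions combines the triangle inequality, distribution-freeness, uniform estimability at the rate $\sqrt n$ and tolerance to local defects. The ICE distance escapes this impossibility by depending on the other competitors, and Theorem 4 gives the exact worst-case cost of that dependence. A practitioner who needs only a ranking can use $d$ and give up the triangle inequality. One who needs a metric on the list can use the shortest-path metric, which selects the same model as $d$. We have not determined whether the gap between the two bounds of Theorem 2 ii) can be reduced.

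## Appendix A

Let $\mathcal G$ be the set of cdfs on $[0,1]$ with an a.e. positive density. These are the increasing homeomorphisms of $[0,1]$ that preserve Lebesgue-null sets in both directions. They form a group under composition, which we write as a product, with identity $e$. For fixed $F\in\mathcal F$, the map $G\mapsto G\circ F^{-1}$ is a bijection from $\mathcal F$ onto $\mathcal G$ that preserves $KS$, $TV$ and $H$.

Under (DF) we have $\rho(F,G)=\ell(G\circ F^{-1})$, and the metric axioms read

$$
\ell(\phi)=0\iff\phi=e,\qquad \ell(\phi^{-1})=\ell(\phi),\qquad \ell(\phi\psi)\le\ell(\phi)+\ell(\psi).
$$

We say that $\phi$ is *supported* in an interval $I$ if it is the identity outside $I$. In that case $\ell(\phi)\le\tau(|I|)$. For $s,t\in(0,1)$, let $\sigma_{s,t}\in\mathcal G$ be affine on $[0,s]$ and on $[s,1]$, with $\sigma_{s,t}(s)=t$. Since $TV(\sigma_{s,t},e)=|s-t|$, we have $\ell(\sigma_{s,t})\le\tau(|s-t|)$.

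*Proof of Theorem 1.* i) For $a\in(0,1/2)$, let $\mathcal G_a:=\{\psi\in\mathcal G:\psi(a)\ge1-a\}$. Given $\psi,\phi\in\mathcal G_a$, let $p,q\in(0,a]$ solve $\psi(p)=1-p$ and $\phi(q)=1-q$. The map $\chi:=\sigma_{1-p,1-q}\,\psi\,\sigma_{q,p}$ satisfies $\chi(q)=1-q$.

Let $\beta$ be supported in $[0,q]$ and equal there to $\chi^{-1}\phi$. Let $\alpha$ be supported in $[1-q,1]$ and equal there to $\phi\chi^{-1}$. Checking on $[0,q]$ and on $[q,1]$ gives $\phi=\alpha\chi\beta$. Hence $|\ell(\phi)-\ell(\psi)|\le4\tau(a)$.

The sets $\mathcal G_a$ are nonempty and shrink as $a\downarrow0$. By (C), there is a finite $S$ such that

$$
|\ell(\psi)-S|\le4\tau(a),\qquad\psi\in\mathcal G_a. \tag{9}
$$

If $KS(F,G)>1-a$, then $G\circ F^{-1}$ or its inverse lies in $\mathcal G_a$, which proves the convergence. Letting $\mu\to\infty$ in

$$
\rho(F,G)\le\rho(F,\mathcal N(\mu,1))+\rho(\mathcal N(\mu,1),G)
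$$

gives $\rho\le2S$. In particular $S>0$.

ii) For $a,t\in(0,1)$, define the one-sided displacement energy

$$
V_a(t):=\inf\{\ell(\psi):\psi\in\mathcal G,\ \psi(a)\ge t\}.
$$

It is nondecreasing in $t$, bounded by $2S$, and zero for $t\le a$. If $\psi(a)\ge t$, then $\phi\psi(a)\ge\phi(t)$, so $V_a(\phi(t))\le V_a(t)+\ell(\phi)$. Using also $\phi^{-1}$, we obtain

$$
|V_a(\phi(t))-V_a(t)|\le\ell(\phi),\qquad\phi\in\mathcal G,\ t\in(0,1). \tag{10}
$$

The maps $\sigma_{s,t}$ then give $|V_a(s)-V_a(t)|\le\tau(|s-t|)$, so $V_a$ extends continuously to $[0,1]$. By (9), for $a<1/2$,

$$
V_a(1)\ge V_a(1-a)\ge S-4\tau(a). \tag{11}
$$

We claim that $V_a(t)>0$ for $t>a$. Fix $\gamma\ne e$ supported in $I:=[a,t]$, and an integer $N$ with $\tau(1/N)\le\ell(\gamma)/2$. Suppose that $\psi(a)\ge t$. Since $\psi^{k+1}(a)\ge\psi^k(t)$, the intervals $\psi^k(I)$, $0\le k<N$, have disjoint interiors. One of them has length at most $1/N$, and it supports $\psi^k\gamma\psi^{-k}$. Therefore

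$$
\ell(\gamma)\le2k\,\ell(\psi)+\ell(\psi^k\gamma\psi^{-k})\le2N\ell(\psi)+\ell(\gamma)/2 .
$$

Thus $V_a(t)\ge\ell(\gamma)/(4N)>0$, as claimed.

By (11), we can choose $a_0$ and $\eta\in(0,1)$ with $(1-\eta)V_{a_0}(1)\ge c$. Let $(a_k)_{k\ge1}$ enumerate the rationals of $(0,1)$, and set

$$
V:=(1-\eta)V_{a_0}+\eta\sum_{k\ge1}2^{-k}V_{a_k}.
$$

This function is continuous, satisfies (10), and has $V(0)=0$ and $V(1)\ge c$. It is strictly increasing, because $V_{a_k}(s)=0<V_{a_k}(t)$ whenever $s<a_k<t$. Taking $\phi=G\circ F^{-1}$ and $t=F(x)$ in (10) proves (4) with $W:=V/V(1)$.

Finally, $KS_W\to1$ as $KS\to1$ for every $W$, so (4) forces $c\le S$.

iii) Here $\tau(\varepsilon)\le\varepsilon$. So $V_a$ is 1-Lipschitz, with $V_a(0)=0$ and $V_a(1)\ge1-4a$. It follows that $t-4a\le V_a(t)\le t$. Letting $a\to0$ in (10) gives $\|\phi-e\|_\infty\le\ell(\phi)$. □

We turn to estimation. Applying $F$ to the observations reduces (3) to estimating $\ell(\phi)$ from $n$ observations with cdf $\phi\in\mathcal G$. If $r>r_n$, there is an estimator $T$ with $P_\phi(|T-\ell(\phi)|\le r)\ge0.9$ for all $\phi$. Two events whose probabilities sum to more than one must intersect, so

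$$
P_e(|T|\le r)\ge0.9,\qquad\text{and}\qquad P_\phi(|T|\le r)>0.1\ \Longrightarrow\ \ell(\phi)\le2r. \tag{12}
$$

**Lemma 1.** *Under (DF), $H^2(F,G)\le1/(2n)$ implies $\rho(F,G)\le2r_n$. Consequently $\rho\le r_n(2+\pi\sqrt n\,H)$.*

*Proof.* Since $H^2$ is subadditive over products, the laws of the two samples are within $\sqrt n\,H<0.8$ in total variation. The first claim follows from (12).

In general, let $\theta\in[0,\pi/2]$ be the angle between $\sqrt f$ and $\sqrt g$ in $L^2$. Then $H=2\sin(\theta/2)\ge2\sqrt2\,\theta/\pi$. The great-circle arc joining $\sqrt f$ to $\sqrt g$ consists of square roots of a.e. positive densities. Cut it into $\lceil\sqrt{2n}\,\theta\rceil\le1+\pi\sqrt n\,H/2$ equal pieces, and apply the first claim to each. □

**Lemma 2.** *Under (DF), $KS(F,G)<1/(4n^2)$ implies $\rho(F,G)\le8r_n$.*

*Proof.* Take $r>r_n$ and $T$ as in (12).

*Step 1.* Suppose that $\phi$ fixes the endpoints of a finite partition of $[0,1]$ into cells of length at most $1/(2n^2)$. We show that $\ell(\phi)\le4r$.

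Fix $\eta\in(0,1/2)$. For each cell $I=[z,z+h]$, draw independently $\xi_I$ uniformly on $(0,1-\eta)$. Let $\Psi\in\mathcal G$ be the random map that fixes the endpoints of each cell, has three affine pieces on it, and sends

$$
[z+h\xi_I,\ z+h(\xi_I+\eta)]\quad\text{onto}\quad I^\circ:=[z+h\eta,\ z+h(1-\eta)].
$$

Let $\chi\in\{e,\phi\}$, and let $Y_1,\ldots,Y_n$ be iid with cdf $\chi$, independent of $\Psi$. Given $\Psi$, the variables $X_i:=\Psi^{-1}(Y_i)$ are iid with cdf $\chi\Psi$. Given $Y$, draw $Z_1,\ldots,Z_n$ independently, with $Z_i$ uniform on the cell of $Y_i$. Since $\chi$ gives each cell a probability equal to its length, the $Z_i$ are unconditionally iid uniform on $[0,1]$.

Let $\mathcal E$ be the event that the $Y_i$ fall in distinct cells, each in the central part $I^\circ$ of its cell. Two observations share a cell with probability at most $\binom n2/(2n^2)<1/4$. Since $\chi$ is continuous, $P(\mathcal E^c)\le1/4+o(1)$ as $\eta\to0$.

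Given $Y$, on $\mathcal E$, the $X_i$ are independent, and each is uniform on a subinterval of relative length $1-\eta$ of its cell. Hence

$$
TV\big(\mathcal L(X),\mathcal L(Z)\big)\le P(\mathcal E^c)+n\eta\le0.3
$$

for small $\eta$ and both choices of $\chi$. By (12),

$$
E\big[P_\Psi(|T|>r)+P_{\phi\Psi}(|T|>r)\big]\le0.8 .
$$

So for some realization of $\Psi$, both probabilities are at most $0.8$. Using (12) again, $\ell(\phi)\le\ell(\phi\Psi)+\ell(\Psi)\le4r$.

*Step 2.* Let $N:=4n^2$ and suppose that $\|\phi-e\|_\infty<1/N$. Let $\phi_1$ be the piecewise affine map whose value at $i/N$ is $i/N$ for even $i$ and $\phi(i/N)$ for odd $i$. These values increase strictly, so $\phi_1\in\mathcal G$. The map $\phi_1$ fixes the even grid points, and $\phi_1^{-1}\phi$ fixes the odd ones. Step 1 applies to both, and $\ell(\phi)\le8r$. □

*Proof of Theorem 2.* Lemma 2 gives the lower bound in ii). We show that each of (a), (b) and (c) is equivalent to $\omega(0+)=0$. This property follows from (a) by Lemma 2, and directly from (b) or (c). Assume from now on that $\omega(0+)=0$. Then (C) holds, since $\tau\le\omega$.

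*Statement (a).* We have $|\ell(\psi)-\ell(\phi)|\le\ell(\psi\phi^{-1})\le\omega(\|\psi-\phi\|_\infty)$. Let $\hat\phi\in\mathcal G$ be the piecewise affine map taking the value $i/(n+1)$ at the $i$-th order statistic. Since $\ell$ is continuous, $\ell(\hat\phi)$ is measurable. The map $\hat\phi$ is within $1/(n+1)\le1/(2\sqrt n)$ of the empirical cdf $\bar\phi$. Massart's inequality [14] states that

$$
P(\sqrt n\,\|\bar\phi-\phi\|_\infty>x)\le2\exp(-2x^2).
$$

With $x=5/4$, it gives $\|\hat\phi-\phi\|_\infty\le2/\sqrt n$ with probability at least $0.9$. This proves the upper bound in ii), and (a).

*Statement (b).* One implication is $\omega(0+)=0$. The other follows from (4) and the uniform continuity of $W^{-1}$.

*Statement (c).* Set $\delta_k(s,t):=\inf\{\ell(\psi):\psi(s_i)=t_i,\ i\le k\}$. This function is symmetric and satisfies the triangle inequality. It is positive for $s\ne t$ by (4). Affine interpolation gives $\delta_k(s,t)\le\omega(\max_i|s_i-t_i|)$, so it is uniformly continuous.

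Let $\phi=G\circ F^{-1}$. Since $\phi(F(x_i))=G(x_i)$, the supremum in (c) is at most $\ell(\phi)$. Now choose $F(x_i)=i/(k+1)$. For every admissible $\psi$, the map $\psi^{-1}\phi$ fixes these points, so $\ell(\phi)\le\ell(\psi)+\omega(1/(k+1))$. The supremum is thus at least $\ell(\phi)-\omega(1/(k+1))$. □

**Lemma 3.** *For continuous cdfs $F,G$ and $h\ge0$, let $m_h(F,G):=\int\mathbb I_{|F-G|>h}\,dF$. Then $m_h\ge KS-h$ and $KS^2/2\le d\le1/2$.*

*Proof.* Suppose that $G(x)-F(x)=D>h$. Then $G(y)-F(y)>h$ for all $y\ge x$ with $F(y)<F(x)+D-h$. This set has $F$-probability $D-h$, since $F(x)+D\le1$. A gap of the opposite sign is treated in the same way on the left of $x$. This proves the first claim, and integration over $h$ gives $d\ge KS^2/2$.

If $Y$ has cdf $G$, Jensen's inequality gives

$$
d(F,G)\le E\int|F(x)-\mathbb I_{Y\le x}|\,dF(x)=\tfrac12E\big[F(Y)^2+(1-F(Y))^2\big]\le\tfrac12 .\qquad\square
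$$

*Proof of Theorem 3.* i) By Theorem 2, Theorem 1 applies. Take $c$ and $W$ as in (4), and cut $[0,1]$ into $N:=\lceil1/\varepsilon\rceil\le2/\varepsilon$ equal intervals. On one of them, say $I$, the increment of $W$ is at least $1/N$. For any interior points $s<t$ of $I$, some $\phi$ supported in $I$ sends $s$ to $t$. Applying (4) to $F$ and $\phi\circ F$ gives $\Lambda(\varepsilon)\ge c\,(W(t)-W(s))$. Letting $s,t$ tend to the endpoints of $I$ gives $\Lambda(\varepsilon)\ge c\varepsilon/2$, and we let $c\uparrow S$.

Next,

$$
H^2\big(\mathcal N(0,1),\mathcal N(\varepsilon,1)\big)=2\big(1-\exp(-\varepsilon^2/8)\big)\le\varepsilon^2/4 .
$$

Lemma 1 therefore gives $\Gamma(n^{-1/2})\le2r_n$, and (5) follows.

ii) Since $r_n$ is nonincreasing, (E) holds. Passing to the limit along a subsequence in Lemma 1 gives $\rho\le\pi LH$. Hence $\Gamma(\varepsilon)\le\pi L\varepsilon/2$, and i) gives the bound on $\Lambda/\Gamma$.

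Furthermore,

$$
c\,|W(t)-W(s)|\le\ell(\sigma_{s,t})\le\pi L\Big[(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2\Big]^{1/2},
$$

so $W$ is locally Lipschitz on $(0,1)$. Being strictly increasing, it has a positive derivative on a subset of positive measure of every interval. At such a point $s$, we have $\inf_{t\ne s}|W(t)-W(s)|/|t-s|>0$. Then (4) gives (6).

iii) Let $\lambda$ be Lebesgue measure, and set

$$
\nu_h(F,G):=\lambda\{t:0<t<1-h,\ F^{-1}(t+h)<G^{-1}(t)\}.
$$

Passing to quantiles shows that $\nu_h(F,G)$ and $\nu_h(G,F)$ are the $F$-probabilities of $\{F-G>h\}$ and $\{G-F>h\}$ respectively. So $m_h(F,G)=\nu_h(F,G)+\nu_h(G,F)$ is symmetric.

Let $K\in\mathcal F$. If $F^{-1}(t+h+h')<K^{-1}(t)$, then

$$
F^{-1}(t+h'+h)<G^{-1}(t+h')\qquad\text{or}\qquad G^{-1}(t+h')<K^{-1}(t).
$$

Hence $\nu_{h+h'}(F,K)\le\nu_h(F,G)+\nu_{h'}(G,K)$, and the same inequality follows for $m$. Since $\kappa$ is subadditive, $\rho_\kappa$ satisfies the triangle inequality.

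Lemma 3 and $\kappa(h)\ge\min(h,1)$ give $\rho_\kappa\ge KS$. The choice $h=KS$ gives $\rho_\kappa\le\kappa(KS)$. So $\rho_\kappa$ is a metric with $S=1$ and $\omega\le\kappa$, and it depends only on the P–P plot. By Theorem 2, $r_n\le\kappa(2/\sqrt n)\le2\kappa(n^{-1/2})$.

The choice $h=0$ gives $\Lambda(\varepsilon)\le\varepsilon$. For $x\in[0,1]$, a set of standard Normal probability above $1/3$, we have $\Phi(x)-\Phi(x-\varepsilon)\ge\varepsilon\Phi'(1)>\varepsilon/5$. Distinguishing $h\le\varepsilon/5$ from $h>\varepsilon/5$ gives

$$
\Gamma(\varepsilon)\ge\min\{1/3,\ \kappa(\varepsilon/5)\}\ge\kappa(\varepsilon)/5 .
$$

Thus $r_n\ge\Gamma(n^{-1/2})/2\ge\kappa(n^{-1/2})/10$ and $\Lambda(\varepsilon)/\Gamma(\varepsilon)\le5\varepsilon/\kappa(\varepsilon)$. The left side of (5) is therefore at most $10$.

Finally, let $M_n\to\infty$. Put $x_1:=1$. For $k\ge2$, choose $0<x_k\le x_{k-1}/2$ so small that $n^{-1/2}\le x_k$ implies $M_n\ge2(k+2)$. The function

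$$
\kappa(x):=\sum_k\min(x,x_k)\Big/\sum_kx_k
$$

is admissible, and it satisfies $kx/2\le\kappa(x)\le(k+2)x$ on $(x_{k+1},x_k]$. Hence $\varepsilon/\kappa(\varepsilon)\to0$, and $r_n\le M_n/\sqrt n$ for large $n$. □

Theorem 4 rests on the following inequality.

**Lemma 4.** *Let $F_0,F_1,F_2$ be continuous cdfs, and put $u:=F_1-F_0$ and $v:=F_2-F_0$. For every $\theta\in(0,1]$,*

$$
\int|u|\,dv-\int|v|\,du\le2\Big(\frac1\theta-1\Big)d(F_0,F_1)+2\theta\,d(F_0,F_2).
$$

*Proof.* The functions $u$ and $v$, and their positive and negative parts, are continuous, have bounded variation and vanish at $\pm\infty$. Integration by parts gives

$$
\int|u|\,dv-\int|v|\,du=\int|u|\,dv+\int u\,d|v|=2\int u_+\,dv_+-2\int u_-\,dv_- . \tag{13}
$$

For $y,z\ge0$, consider the $C^1$ function $\Pi(y,z):=yz+(\theta z-y)_+^2/(2\theta)$. Its partial derivatives are $\partial_y\Pi=p$ and $\partial_z\Pi=y+q$, where

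$$
p:=\min(z,y/\theta)\ge0,\qquad q:=(\theta z-y)_+\ge0 .
$$

Moreover,

$$
p+q\le(1/\theta-1)\,y+\theta z. \tag{14}
$$

Indeed, (14) is an equality when $y\le\theta z$, and otherwise it reduces to $(1-\theta)z\le(1-\theta)y/\theta$.

Take $(y,z)=(u_+,v_+)$ or $(y,z)=(u_-,v_-)$. Since $\Pi(y,z)$ vanishes at $\pm\infty$, the chain rule gives

$$
\int y\,dz=-\int p\,dy-\int q\,dz .
$$

In the first case, $F_0+y=\max(F_0,F_1)$ and $F_0+z=\max(F_0,F_2)$ are nondecreasing. Hence $\int y\,dz\le\int(p+q)\,dF_0$.

In the second case, $F_0-y=\min(F_0,F_1)$ and $F_0-z=\min(F_0,F_2)$ are nondecreasing. Hence $-\int y\,dz\le\int(p+q)\,dF_0$.

Inserting both bounds in (13) and using (14) completes the proof. □

*Proof of Theorem 4.* i) By Lemma 3, $a\le b\le1$. If $b=a$, there is nothing to prove. If $a=0$, then some competitor equals $F_0$ by Lemma 3, so $ICE(F_{j_*},F_0)=0$ and $b=0$.

Otherwise, relabel so that $d(F_0,F_1)=A$ and $j_*=2$. With $\Sigma_j$ as in Section 4 and $u,v$ as in Lemma 4, the identities $\int|u|\,du=\int|v|\,dv=0$ give

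$$
0\le\Sigma_1-\Sigma_2=3(A-B)+\int|u|\,dv-\int|v|\,du+\sum_{k=3}^J\int(|u|-|v|)\,dF_k .
$$

Lemma 4 with $\theta=a/b$ bounds $\int|u|\,dv-\int|v|\,du$ by $2ab-a^2$. By Lemma 3, each term of the last sum is at most $\|u\|_\infty\le a$. Therefore

$$
3b^2-4ab-a^2-2(J-2)a\le0, \tag{15}
$$

and solving for $b$ gives $b\le b_J(a)$.

ii) Take the cdfs of Section 4. By (8), $2(\Sigma_2-\Sigma_1)$ equals the left side of (15), which is negative for $a<b<b_J(a)$. Since $b<1$, (8) also gives $\Sigma_j>\Sigma_2$ for $j\ge3$. So $j_*=2$ is the unique minimizer, with $A=a^2/2$ and $B=b^2/2$.

Finite Normal mixtures are weakly dense, and weak convergence to a continuous cdf is uniform. Along such approximations of $F_0,\ldots,F_J$, every integral $\int|F_j-F_0|\,dF_k$ converges. The strict inequalities thus persist, and $A$ and $B$ converge.

The last two claims follow from $b_2(a)=(2+\sqrt7)a/3$ for small $a$, and from $b_J(a)^2\sim2(J-2)a/3$ as $a\to0$ when $J\ge3$. □

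## Appendix B: Supplementary materials

**Assumption (C).** It cannot be removed from Theorem 1 ii). Let $\phi(t)=t^2$. Set $\ell(\phi^k):=\operatorname{dist}(k\sqrt2,\mathbb Z)$ for $k\in\mathbb Z$, and $\ell:=1$ outside the cyclic group generated by $\phi$. This defines a metric satisfying (DF), with $\inf_{k\ge1}\ell(\phi^k)=0$. Since $\phi^k(1/2)\le1/4$ for all $k\ge1$, inequality (4) fails for every $W$ and every $c>0$.

**The constant in Theorem 1 i).** The metric

$$
\max\big\{KS(F,G),\ \|\sin2\pi F-\sin2\pi G\|_\infty\big\}
$$

satisfies (DF) and (C), and has supremum $2$. When $KS(F,G)$ is close to $1$, at every point one of the two cdfs is close to $0$ or $1$, so $S=1$. The bound $\sup\rho\le2S$ is therefore attained.
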